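# Sharp Convergence Rates for Hierarchical Decision-Making in Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how long a population needs to approach Nash equilibrium when its decisions pass through layers of proxies, as in the framework of Chen, Martins, and Arcak. In Lipschitz potential games, the Smith and Brown–von Neumann–Nash dynamics spend time $O(\varepsilon^{-4})$ outside the set of $\varepsilon$-equilibria. The bound is uniform over initial states and polynomial in the number of layers. A damped best response rule attains it under arbitrary compact convex constraints. The exponent $4$ is exact, and no symmetric rule shared by the proxies can lower it if its speed is comparable to a continuous increasing function of the payoff difference. For continuous, Nash stationary, positively correlated rules, we also prove convergence to the Nash set under counterclockwise payoff dynamics with bounded state. Undamped best response can fail to converge, so the earlier convergence theorems need an additional hypothesis. For smooth concave potentials it does converge, with potential gap $O(1/t)$.

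## I. Introduction

In a population game, many agents revise their strategies in response to payoffs that depend on their aggregate behavior. In potential games, continuous Nash stationary and positively correlated rules lead to the set of Nash equilibria [2]. Using counterclockwise (CCW) dissipativity [3], the paper [4] extended this conclusion to dynamic payoffs. Best response rules were treated in [5], and Lyapunov functions were recently constructed in [6]. These works concern agents who choose their strategies directly.

Chen, Martins, and Arcak [1] introduced a hierarchy in which decisions are delegated to constrained proxies. They state that the social state approaches the Nash set in potential games [1, Theorem 2]. For CCW payoff dynamics, they state that it approaches the best responses to the current payoff [1, Theorem 3]. Neither statement has a rate.

The difficulty is that a proxy without clients contributes nothing to the growth of the potential, although its decisions determine whether clients will come. Gallager [7] identified the corresponding issue for routers without traffic. In policy optimization it leads to distribution mismatch coefficients [8]. Finite-time bounds are known for Markov potential games, a different model with finitely many players [9], [10]. Those in [9] depend on such a coefficient.

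This paper makes three contributions within the framework of [1].

1. **Rates and a stronger limit.** For Lipschitz potential games and rules satisfying two power-law inequalities, we bound an integral of the Nash gap with no condition on the masses of the proxies (Theorem 1). For CCW payoff dynamics with bounded state, and rules that slow down near best responses, we obtain convergence to the Nash set (Theorem 3).
2. **Optimality.** The exponent $4$ obtained for the standard rules is exact. It is also the best possible among proxy rules with a speed profile, as defined in Section IV-C (Theorem 4 and Corollary 1).
3. **Best response.** Theorems 2 and 3 of [1] are false as stated for constrained best response dynamics (Proposition 1). We prove convergence with a rate for smooth concave potentials (Theorem 2), which covers the application in [1].

Section II describes the learning rules. Section III gives the counterexample and the model. Section IV contains the main results, and Section V applies them to constrained routing.

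## II. Preliminaries

Let $\Delta^n$ be the probability simplex in $\mathbb R^n$ and $[c]_+=\max\{c,0\}$. States are measured in $\|\cdot\|_1$ and payoffs in $\|\cdot\|_\infty$, also inside the norms $\|\cdot\|_{L^\theta}$ taken over time. Statements about derivatives, including their limits, ignore null sets of times.

**Definition 1** (Gap and Nash equilibrium within $\mathcal C$). For compact $\mathcal C\subseteq\Delta^n$, the gap of $s\in\mathcal C$ at payoff $\pi$ is $g_{\mathcal C}(s,\pi)=\max_{k\in\mathcal C}(k-s)^T\pi$. The maximizers form $BR_{\mathcal C}(\pi)$. For a payoff function $F$, let $NE_{\mathcal C}(F)=\{s\in\mathcal C:g_{\mathcal C}(s,F(s))=0\}$.

An evolutionary dynamics model (EDM) on $\mathcal C$ is an inclusion
$$\dot s\in\mathcal V(s,\pi),\tag{1}$$
with $\mathcal V$ bounded on bounded sets. A single-valued EDM is *Nash stationary* if $\mathcal V=0$ exactly when $g_{\mathcal C}=0$. It is *positively correlated* if $\mathcal V\ne0$ implies $\pi^T\mathcal V>0$. Below, $\xi$ is an arbitrary element of $\mathcal V(s,\pi)$ and $g=g_{\mathcal C}(s,\pi)$.

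**Definition 2** (Responsive and calm EDMs). An EDM is *responsive* if, on each bounded set of payoffs, $\pi^T\xi\ge\rho(g)$ for some nondecreasing $\rho\ge0$ that is positive on $(0,\infty)$. It is *calm* if, on each such set, $\xi\to0$ uniformly as $g\to0$.

By compactness, a Nash stationary, positively correlated EDM with continuous $\pi^T\mathcal V$ is responsive. This includes every EDM allowed in [1]. If $\mathcal V$ is also continuous at its rest points, it is calm.

**Definition 3** (Order and type). Let $q,r\ge1$ and $a,b>0$. An EDM has *order* $q$ if
$$\pi^T\xi\ge a\,g^q.\tag{2}$$
It has *type* $(q,r)$ if, in addition,
$$\|\xi\|_1^r\le b\,\pi^T\xi.\tag{3}$$
These inequalities are needed only on the range of payoffs that occurs.

**Example 1** (Standard rules). The Smith dynamics on $\Delta^n$ [11] satisfies
$$\pi^T\mathcal V=\sum_{k,l}s_k[\pi_l-\pi_k]_+^2\ge g^2,\qquad \|\mathcal V\|_1\le2\sum_{k,l}s_k[\pi_l-\pi_k]_+.$$
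The Brown–von Neumann–Nash (BNN) dynamics [11] satisfies
$$\pi^T\mathcal V=\sum_k[\pi_k-s^T\pi]_+^2\ge g^2,\qquad \|\mathcal V\|_1\le2\sum_k[\pi_k-s^T\pi]_+.$$
By Cauchy–Schwarz, both have type $(2,2)$ with $a=1$ and $b=4n$. Both are calm.

A compact convex $\mathcal C$ is forward invariant under
$$\dot s\in g_{\mathcal C}(s,\pi)^\gamma\,\big(BR_{\mathcal C}(\pi)-s\big).\tag{4}$$
For $\gamma=0$, this is the constrained best response dynamics of [12]. It has order $1$ and is generally not calm. For $\gamma>0$, we call (4) *damped best response*. It is calm and has type $(1+\gamma,1+1/\gamma)$, with $a=1$ and $b=2^{1+1/\gamma}$. The case $\gamma=1$ is a continuous-time version of the gap-proportional Frank–Wolfe step [13].

## III. Problem Formulation

Section III-A shows how a proxy without clients can prevent convergence. Sections III-B and III-C then set up the general problem.

### A. Illustrative example

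A population splits between two proxies in proportions $(1-m,m)$. The proxies choose $s^1\in\mathcal K^1\subset\Delta^4$ and $s^2\in\mathcal K^2\subset\Delta^3$, giving the social state $x=((1-m)s^1,ms^2)\in\Delta^7$. Each proxy responds to its own entries of $F(x)$. The population responds to the proxies' average payoffs $u^1,u^2$.

Choose a linear function $(y,\tau)\in\mathbb C\times\mathbb R$ of $(x_1,\dots,x_4)$ that maps $\Delta^4$ onto a tetrahedron containing the cylinder $\{|y|\le1,\ 0\le\tau\le1\}$. Choose a linear function $z\in\mathbb C$ of $(x_5,x_6,x_7)$ that maps $\Delta^3$ onto a triangle containing the unit disc. Let $\mathcal K^1$ and $\mathcal K^2$ be the preimages of the cylinder and the disc in these simplices.

Write $\langle y,z\rangle=\operatorname{Re}(\bar yz)$. Let $\chi(\tau)=\exp(-1/\tau-\mathrm i\log\tau)$ for $\tau>0$, and $\chi(\tau)=0$ otherwise. Take $F=\nabla f$ for the $C^\infty$ potential
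$$f(x)=-\tau+\langle y,\chi(\tau)\rangle+\langle y,z\rangle-\tfrac12(x_5+x_6+x_7).\tag{5}$$

**Proposition 1** (Failure of best response). *If the population and both proxies follow (4) with $\gamma=0$, there is a solution along which all best responses are unique and the Nash gap within the admissible states always exceeds $0.1$.*

*Proof.* For $t\ge4$, set
$$m=0,\qquad \tau=e^{-t},\qquad y=\frac{e^{\mathrm it}}{1+\mathrm i},\qquad z(s^2)=\frac{\sqrt2\,y}{1+\mathrm i}.\tag{6}$$
Since $m=0$, we have $z(x)=0$. Proxy 1 therefore evaluates a point $(y',\tau')$ by
$$\langle y',\chi(\tau)\rangle+\tau'\big(-1+\langle y,\chi'(\tau)\rangle\big).$$
Here $\chi(\tau)$ is a positive multiple of $e^{\mathrm it}$, and $|\chi'(\tau)|\le2\tau^{-2}e^{-1/\tau}<1$. The unique best response is $(e^{\mathrm it},0)$, which equals $(y+\dot y,\tau+\dot\tau)$. Also, $|u^1|\le|\chi(\tau)|+2\tau\le3e^{-4}<0.06$.

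Proxy 2 evaluates $z'$ by $\langle y,z'\rangle-\frac12$. Its unique best response is $\sqrt2\,y=z(s^2)+\frac{d}{dt}z(s^2)$. Its average payoff is $u^2=\frac{\sqrt2}4-\frac12<-0.14$. The population strictly prefers Proxy 1, so (6) is a solution.

The best point of $\mathcal K^2$ earns $\frac1{\sqrt2}-\frac12>0.2$. Hence the Nash gap exceeds $0.2-0.06$. ∎

Breaking ties in favor of the current state makes best response single-valued, Nash stationary, and positively correlated, with $\pi^T\mathcal V=g$. Thus the example meets the hypotheses of [1, Theorems 2 and 3] and violates their conclusions. The argument in [1] sets aside groups whose mass vanishes. Here such a group lags forever behind a moving payoff and never attracts the clients it could benefit.

### B. Hierarchical framework

We use the model of [1], with one index $v$ for its decision groups. The groups form layers $\mathcal G^1=\{o\},\mathcal G^2,\dots,\mathcal G^L$. Layer $L+1$ consists of $d$ final strategies. Group $v$ has state $s^v\in\mathcal K^v\subseteq\Delta^{d^v}$, and a column-stochastic matrix $W^v$ distributes its options over the next layer.

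Write $\mathbf m_i$ and $\mathbf u_i$ for the vectors of masses $m^v$ and average payoffs $u^v$ in layer $i$. Given a payoff $p\in\mathbb R^d$, they are determined by
$$\begin{aligned}
&m^o=1,&&\mathbf m_{i+1}=\textstyle\sum_{v\in\mathcal G^i}m^vW^vs^v,&&x=\mathbf m_{L+1},\\
&\mathbf u_{L+1}=p,&&\pi^v=(W^v)^T\mathbf u_{i+1}\quad(v\in\mathcal G^i),&&u^v=(s^v)^T\pi^v.
\end{aligned}\tag{7}$$
In particular, $\sum_vm^v=L$ and $\|\pi^v\|_\infty\le\|p\|_\infty$. Each group follows its own EDM:
$$\dot s^v\in\mathcal V^v(s^v,\pi^v).\tag{8}$$
The convention $W^o=I$ of [1] can be restored by inserting a layer of one-option groups.

### C. Problem description

The admissible set $\mathcal K$ consists of all social states $x(s)$ with $s^v\in\mathcal K^v$ for every $v$. The *Nash gap* is $G(t)=g_{\mathcal K}(x(t),p(t))$.

**Main Problem:** Find conditions under which $x(t)\to NE_{\mathcal K}(F)$, and determine how long $G(t)$ can remain above $\varepsilon$, uniformly over initial states.

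The following assumptions hold throughout Section IV.

**Assumption 1.** Each $\mathcal K^v$ is compact. Solutions of (8) are absolutely continuous, satisfy (8) almost everywhere, and keep $s^v$ in $\mathcal K^v$.

**Assumption 2.** On $\Delta^d$, $\|F(x)\|_\infty\le R$ and $\|F(x)-F(x')\|_\infty\le\beta\|x-x'\|_1$.

We need neither convexity of $\mathcal K^v$ nor differentiability of $F$. The convergence results and upper bounds apply to every solution on $[0,\infty)$. Since $\mathcal K$ is compact, $g_{\mathcal K}(x(t),F(x(t)))\to0$ implies $x(t)\to NE_{\mathcal K}(F)$.

## IV. Analysis

Section IV-A treats potential games, Section IV-B treats payoff dynamics, and Section IV-C proves the lower bounds.

### A. Static Models for Payoff

We begin with the performance difference identity of [8]. Its differential form appears in [1, Lemma 2].

**Lemma 1** (Payoff differences). *If $\pi^v$ is computed from $(s,p)$, then for every profile $s'$,*
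$$p^T\big(x(s')-x(s)\big)=\sum_vm^v(s')\,(s'^v-s^v)^T\pi^v.\tag{9}$$
*Along solutions,*
$$P:=p^T\dot x=\sum_vm^v(\pi^v)^T\dot s^v,\qquad \|\dot x\|_1\le\sum_vm^v\|\dot s^v\|_1.\tag{10}$$

*Proof.* Layer $i$ contributes $\mathbf m_{i+1}(s')^T\mathbf u_{i+1}-\mathbf m_i(s')^T\mathbf u_i$ to the sum in (9). The sum thus equals $p^Tx(s')-u^o$. Taking $s'=s$ shows that $u^o=p^Tx(s)$, which proves (9).

Difference quotients give the identity in (10) for every vector $p$. Maximizing it over $\|p\|_\infty\le1$ gives the inequality. ∎

Equation (10) says nothing about groups of zero mass, so we introduce a quantity that does not involve their masses. Place unit mass at $v$ instead of $o$. Let $m^{v'|v}$ and $x^v$ be the resulting masses and final distribution. Lemma 1 applies to this subhierarchy, and $u^v=p^Tx^v$. Define
$$\hat u^v=\max_sp^Tx^v(s),\qquad e^v=\hat u^v-u^v,\qquad E_i=\max_{v\in\mathcal G^i}e^v,\qquad M=\max_iE_i,$$
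with $E_{L+1}=0$. Then $G=E_1\le M\le2\|p\|_\infty$.

Backward induction gives $\hat u^v=\max_{k\in\mathcal K^v}k^T(W^v)^T\hat{\mathbf u}_{i+1}$, where $\hat{\mathbf u}_{L+1}=p$. Hence the local gap $g^v=g_{\mathcal K^v}(s^v,\pi^v)$ satisfies
$$g^v\le e^v\le g^v+E_{i+1},\qquad v\in\mathcal G^i.\tag{11}$$
As functions of $p$, $\hat u^v$ is $1$-Lipschitz, while $g^v$ and $e^v$ are $2$-Lipschitz.

The next lemma is the main tool. It shows that all groups track a slowly moving payoff, whatever their masses.

**Lemma 2** (Tracking). *Suppose that all EDMs are responsive, $p$ is bounded and continuous, and $\|\dot s^v\|_1\le\nu$ for all $v$. For a Lipschitz reference signal $\bar p$, put*
$$\delta=\|p-\bar p\|_\infty,\qquad w=2\|\dot{\bar p}\|_\infty+L\nu\delta.$$

*(a) If $\delta\to0$ and $w\to0$, then $M\to0$.*

*(b) If all EDMs satisfy (2) and $\bar p(0)=p(0)$, then for every $i$ and $\theta\ge q$,*
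$$\|E_i\|_{L^\theta}\le L\Big(\big\|(w/a)^{1/q}\big\|_{L^\theta}+4\|\delta\|_{L^\theta}+I\Big),\qquad I^\theta=\frac{M(0)^{\theta-q+1}}a.\tag{12}$$

*Proof.* Bars denote quantities computed from $(s,\bar p)$. By Lemma 1,
$$\dot{\bar u}^v=\dot{\bar p}^Tx^v+\sum_{v'}m^{v'|v}(\bar\pi^{v'})^T\dot s^{v'}.$$
Replacing each $\bar\pi^{v'}$ by $\pi^{v'}$ changes the sum by at most $L\nu\delta$. All its terms are then nonnegative, and the term $v'=v$ has weight $1$. Since $\hat u^v$ is $1$-Lipschitz in the payoff,
$$\dot{\bar e}^v\le w-\rho(g^v),$$
where $\rho$ is chosen common to all groups.

By (11), $g^v\ge\bar e^v-\bar E_{i+1}-2\delta$. Put $Y=\bar E_i$ and $U=\bar E_{i+1}+2\delta$. Almost everywhere, the derivative of a finite maximum equals that of a maximizer. Therefore
$$\dot Y\le w-\rho([Y-U]_+).\tag{13}$$

(a) Suppose $\bar E_{i+1}\to0$ and fix $\varepsilon>0$. Eventually $U\le\varepsilon$ and $w\le\rho(\varepsilon)/2$. From then on, $\dot Y\le-\rho(\varepsilon)/2$ whenever $Y\ge2\varepsilon$. Thus $\limsup Y\le2\varepsilon$. Backward induction on $i$ and $E_i\le\bar E_i+2\delta$ prove (a).

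(b) Take $\rho(g)=ag^q$ and $h=(w/a)^{1/q}$. Multiply (13) by $Y^{\theta-q}/a$ and integrate over $[0,T]$:
$$\int_0^TY^{\theta-q}[Y-U]_+^q\,dt\le\int_0^TY^{\theta-q}h^q\,dt+I^\theta.$$
Apply Minkowski's inequality in $L^q(Y^{\theta-q}dt)$ to $Y\le U+[Y-U]_+$, and then Hölder's inequality. With $N=\|Y\|_{L^\theta[0,T]}$, this gives
$$N^{\theta/q}\le N^{\theta/q-1}\big(\|U\|_{L^\theta}+\|h\|_{L^\theta}\big)+I^{\theta/q}.$$
If $N>I$, division by $N^{\theta/q-1}$ yields $N\le\|U\|_{L^\theta}+\|h\|_{L^\theta}+I$. This also holds if $N\le I$. Letting $T\to\infty$,
$$\|\bar E_i\|_{L^\theta}\le\|\bar E_{i+1}\|_{L^\theta}+2\|\delta\|_{L^\theta}+\|h\|_{L^\theta}+I.$$
Sum over the layers and use $E_i\le\bar E_i+2\delta$. ∎

The coefficient of $\|\bar E_{i+1}\|_{L^\theta}$ in the last display is exactly $1$. This prevents the constants from growing exponentially with $L$. We next bound the motion of $x$.

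**Lemma 3** (Slowing down). *Suppose that all EDMs are responsive, $p$ is bounded and uniformly continuous, and $A:=\int_0^\infty P\,dt<\infty$. Then $\Gamma:=\sum_vm^vg^v\to0$. If all EDMs are calm, then $\dot x\to0$. If they all satisfy (3), then*
$$\|\dot x\|_{L^r}^r\le L^{r-1}bA.\tag{14}$$

*Proof.* Velocities are bounded, so $m^v$ and $g^v$ are bounded and uniformly continuous. Suppose $m^vg^v\not\to0$. Then, for some $\varepsilon>0$, both factors exceed $\varepsilon$ on infinitely many disjoint intervals of a fixed length. There $P\ge\varepsilon\rho(\varepsilon)$, while $P\ge0$ everywhere. This contradicts $A<\infty$.

It follows that $\min\{m^v,g^v\}\to0$. Calmness then gives $m^v\|\dot s^v\|_1\to0$, and hence $\dot x\to0$ by (10). Finally, Jensen's inequality and (3) give $\|\dot x\|_1^r\le L^{r-1}\sum_vm^v\|\dot s^v\|_1^r\le L^{r-1}bP$. ∎

**Definition 4** (Potential game). $F$ is a potential game if $F=\nabla f$ on $\Delta^d$ for some $f\in C^1(\mathbb R^d)$. We write $f^*=\max_{\mathcal K}f$.

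When $p=F(x)$ for such a game, $P=\frac d{dt}f(x)$. Consequently $A\le f^*-f(x(0))\le2R$.

**Theorem 1** (Rate for potential games). *Let $p=F(x)$, where $F$ is a potential game.*

*(a) If all EDMs are responsive and calm, then $M\to0$ and $x(t)\to NE_{\mathcal K}(F)$.*

*(b) If all EDMs have type $(q,r)$ with constants $a,b$, then, with $\theta=qr$,*
$$\int_0^\infty G^\theta dt\le C_*:=2^{\theta-1}L^\theta\left[\Big(\frac{2\beta}a\Big)^rL^{r-1}bA+\frac{(2R)^{\theta-q+1}}a\right].\tag{15}$$
*In particular, the total time during which $G\ge\varepsilon$ is at most $C_*\varepsilon^{-qr}$. The same bounds hold for every $e^v$ and $g^v$.*

*Proof.* Apply Lemma 2 with $\bar p=p$, so that $\delta=0$ and $w\le2\beta\|\dot x\|_1$. In case (a), $w\to0$ by Lemma 3. In case (b), (14) gives
$$\int_0^\infty(w/a)^{\theta/q}dt\le(2\beta/a)^rL^{r-1}bA.$$
Substitute this into (12) and use (11). ∎

Thus any mixture of Smith, BNN, and damped best response with $\gamma=1$ has $G\ge\varepsilon$ for time $O(L^5\varepsilon^{-4})$. The constant depends only on $R$, $\beta$, and $b$. If all groups use damped best response, then $b=4$, whatever the numbers of groups and strategies. For comparison, when $L=1$, (2) directly gives $a\int G^q\le A$, so these rules need time $O(\varepsilon^{-2})$.

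By Proposition 1, calmness cannot be dropped from Theorem 1(a). For concave potentials, a bound on revision rates can replace it. Smith, BNN, and all the rules (4) have such a bound on bounded sets of payoffs.

**Theorem 2** (Rate for concave potentials). *Let $p=\nabla f(x)$, where $f$ is concave and $\nabla f$ is $\beta$-Lipschitz on $\mathbb R^d$. Suppose all EDMs are responsive and $\dot s^v\ge-\mu s^v$ entrywise for some $\mu>0$. Then $M\to0$ and $x(t)\to NE_{\mathcal K}(F)$. If all EDMs also satisfy (2), then*
$$f^*-f(x(t))\le C\,t^{-1/(2q^2-1)},\tag{16}$$
*where $C$ depends only on $L,R,\beta,a,q,\mu$. When all groups use constrained best response, the bound is $C/t$.*

*Proof.* Since $\mathbf 1^T\dot s^v=0$, we may take $\nu=2\mu$. Extend the solution as a constant to $t<0$. Let $\lambda=2\mu L$ and
$$\bar p(t)=\int_0^\infty\lambda e^{-\lambda\tau}p(t-\tau)\,d\tau.$$
Then $\bar p(0)=p(0)$, $\dot{\bar p}=\lambda(p-\bar p)$, and $w=3\lambda\delta$.

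We use the standard inequality (cf. [14])
$$\frac1{2\beta}\|\nabla f(x')-\nabla f(x)\|_\infty^2\le f(x)-f(x')+\nabla f(x)^T(x'-x).\tag{17}$$
Indeed, the right side is a nonnegative function of $x'$ with $\beta$-Lipschitz gradient. A steepest descent step in $\|\cdot\|_1$ decreases it by at least the left side.

Each $m^v$ is a polynomial in $s$ with nonnegative coefficients and degree less than $L$. The revision bound therefore gives $m^v(t-\tau)\le e^{\lambda\tau/2}m^v(t)$. Take $x=x(t)$ and $x'=x(t-\tau)$ in (17). By (9),
$$\frac1{2\beta}\|p(t-\tau)-p(t)\|_\infty^2\le\int_{t-\tau}^tP(t')\,dt'+e^{\lambda\tau/2}\Gamma(t).$$
Average with weight $\lambda e^{-\lambda\tau}$ and use Jensen's inequality:
$$\delta^2\le2\beta(Q+2\Gamma),\qquad Q(t)=\int_0^te^{-\lambda(t-t')}P(t')\,dt'.\tag{18}$$
Now $Q\to0$ because $P$ is integrable, and $\Gamma\to0$ by Lemma 3. Lemma 2(a) proves convergence.

Next assume (2) and put $\theta=2q^2$. Below, $C$ and $C_1$ depend only on the listed parameters. Jensen's inequality gives $\int\Gamma^q\le L^{q-1}A/a$. Since $Q\le A$ and $\int Q=A/\lambda$, we also have $\int Q^q\le A^q/\lambda$. As $A\le2R$, (18) yields $\int\delta^{2q}\le CA$. Because $\theta/q=2q$ and $\delta\le2R$, Lemma 2(b) gives
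$$\int_0^\infty M^\theta dt\le C\big(A+M(0)^{\theta-q+1}\big)\le C_1M(0).$$
The last step uses $A\le f^*-f(x(0))\le G(0)\le M(0)\le2R$, where the second inequality follows from concavity.

The same argument applies from any initial time. Hence $J(t)=\int_t^\infty M^\theta$ satisfies $J\le C_1M$, that is, $\dot J\le-(J/C_1)^\theta$. Integration gives $J(t)\le Ct^{-1/(\theta-1)}$. Finally, $f^*-f(x(t))$ is nonincreasing and at most $M(t)$. Thus $t\,(f^*-f(x(2t)))^\theta\le J(t)$, which implies (16). ∎

### B. Dynamic Models for Payoff

Now let the payoff be generated by
$$\dot z=\mathcal A(z,x),\qquad p=\mathcal B(z,x),\tag{19}$$
with $\mathcal A$ and $\mathcal B$ Lipschitz.

**Definition 5** (CCW payoff dynamics model [3], [4], [15]). System (19) is a payoff dynamics model (PDM) with stationary game $F$ if $z$ is bounded along solutions and $\dot x\to0$ implies $p-F(x)\to0$. It is CCW if, along solutions,
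$$\alpha_c:=\liminf_{T\to\infty}\int_0^T\dot p^Tx\,dt>-\infty.$$

As in [6], we require a bounded state, whereas [1] asks for a bounded output. This makes $p$ Lipschitz in time, a property also used in the proof of [1, Theorem 3].

**Theorem 3** (Nash convergence for CCW PDM). *Let $p$ be generated by a CCW PDM.*

*(a) If all EDMs are responsive and calm, then $\dot x\to0$, $M\to0$, and $x(t)\to NE_{\mathcal K}(F)$.*

*(b) Suppose all EDMs have type $(q,r)$ and the PDM has finite gain, $\|\dot p\|_{L^r}\le\beta_1\|\dot x\|_{L^r}+\beta_0$. Let $R$ also bound $\|p(t)\|_\infty$. Then $A\le2R-\alpha_c$, and (15) holds with the first term in brackets replaced by*
$$(2/a)^r\big(\beta_1(L^{r-1}bA)^{1/r}+\beta_0\big)^r.$$

*Proof.* Boundedness of $z$ implies that $p$, $\dot z$, and $\dot x$ are bounded. Hence $p$ is Lipschitz. As in [1], [4], integration by parts and $P\ge0$ give $A\le2\sup_t\|p(t)\|_\infty-\alpha_c$. Lemma 3 therefore applies.

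(a) Lemma 3 gives $\dot x\to0$, so $p-F(x)\to0$. For the reference $\bar p=F(x)$, both $\delta$ and $\dot{\bar p}$ tend to zero. Lemma 2(a) yields $M\to0$. Finally, $g_{\mathcal K}(x,F(x))\le G+2\delta\to0$.

(b) Apply (12) with $\bar p=p$. Bound $\|\dot p\|_{L^r}$ by the gain condition and (14). ∎

For continuous rules, part (a) excludes the case $\dot x\not\to0$ left open in [1]. For a single unconstrained population with a Lipschitz rule, it is the result of [4]. The gain condition in (b) holds when $p$ is a Lipschitz game plus the output of an exponentially stable linear system driven by $x$. To see this, differentiate the state equation and apply Young's convolution inequality.

### C. Optimality of the Exponent

The lower bounds use one fixed hierarchy $\mathcal H$ with $L=2$ and $d=32$. The root has two options. The first spreads its mass equally over groups $1,\dots,14$, and the second over groups $15,16$. Each of these sixteen proxies chooses between two final strategies of its own. All constraint sets are $\Delta^2$.

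Write a proxy's state as $(\frac12+y,\frac12-y)$ and its payoff difference as $\zeta=\pi_1-\pi_2$.

**Definition 6** (Speed profile). Let $\phi$ be continuous and strictly increasing on $[0,1]$, with $\phi(0)=0$. An EDM $\dot y=V(y,\zeta)$ has *speed profile* $\phi$ if the following hold on $|y|\le\frac14$, $|\zeta|\le1$:

- $V$ is continuous, and Lipschitz in $y$.
- $V(-y,-\zeta)=-V(y,\zeta)$.
- For some $\kappa\in(0,1]$, $\kappa\phi(\zeta)\le V(y,\zeta)\le\phi(\zeta)$ whenever $\zeta\ge0$.

For $\zeta\ge0$, a pairwise comparison rule with switching rate $\phi$ has $V=(\frac12-y)\phi(\zeta)$, and Smith is the case $\phi(\zeta)=\zeta$. BNN has $V=(\frac12-y)^2\zeta$. Damped best response has $V=(\frac12-y)^{1+\gamma}\zeta^\gamma$. All these rules have speed profiles.

We will prescribe a trajectory and then construct a potential around it. This uses the $C^{1,1}$ form of Whitney's extension theorem.

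**Lemma 4** (Extension, [16], [17]). *Let $S\subset\mathbb R^d$ be compact. Suppose $f_0:S\to\mathbb R$ and $F_0:S\to\mathbb R^d$ satisfy, for all $x,x'\in S$,*
$$\|F_0(x')-F_0(x)\|_\infty\le B\|x'-x\|_1,\qquad |f_0(x')-f_0(x)-F_0(x)^T(x'-x)|\le B\|x'-x\|_1^2.$$
*Then there is $f\in C^1(\mathbb R^d)$ with $f=f_0$ and $\nabla f=F_0$ on $S$, whose gradient is $C_dB$-Lipschitz. Here $C_d$ depends only on $d$.*

**Theorem 4** (Slow potential games). *In $\mathcal H$, let the root be Nash stationary, and let the proxies share an EDM with speed profile $\phi$. There are $c_0,C_0>0$, depending only on $\kappa$, with the following property. For $\varepsilon\in(0,1)$, define $\eta\in(0,\varepsilon)$ by $\phi(\eta)=\varepsilon\phi(\varepsilon)$. Then some potential game with $R,\beta\le C_0$ has a solution satisfying*
$$G(t)\ge c_0\varepsilon\qquad\text{for }0\le t\le T:=\frac1{48\,\eta\,\phi(\eta)}.\tag{20}$$

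*Proof.* Groups $1,2$ will oscillate, and the empty groups $15,16$ will lag behind them. Groups $3,\dots,14$ keep different parts of the trajectory apart, so that Lemma 4 applies. Put
$$\sigma=\phi(\eta),\qquad H=\frac\varepsilon{8\sigma}=\frac1{8\phi(\varepsilon)}.$$
Constants $c,C$ below depend only on $\kappa$.

*Step 1: Antiperiodic responses.* Let $\zeta$ be continuous, with $\zeta(t+H)=-\zeta(t)$ and $|\zeta|\le\zeta_0\le\varepsilon$. We claim that $\dot y=V(y,\zeta)$ has a solution with
$$y(t+H)=-y(t),\qquad |y|\le h:=H\phi(\zeta_0)\le\tfrac18.$$
If $|y(0)|\le h$, then on $[0,H]$ the solution moves by at most $h$ and stays in $|y|\le\frac14$. Thus $y(H)+y(0)$ is nonnegative when $y(0)=h$ and nonpositive when $y(0)=-h$. By continuity, it vanishes for some initial value. Extend that solution using the symmetry of $V$. It has a zero in every closed interval of length $H$, so $|y|\le h$.

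*Step 2: The oscillating groups.* Let $\operatorname{sat}$ denote projection onto $[-1,1]$. Set $\zeta_1(t)=\eta\operatorname{sat}(2\cos(\pi t/H))$, and take $y_1$ from Step 1. Let $(\zeta_2,y_2)(t)=(\zeta_1,y_1)(t-H/2)$. For $j=1,2$, we have $|y_j|\le\varepsilon/8$ and $|\dot\zeta_j|\le2\pi\eta/H\le16\pi\sigma$.

For each integer $k$, $y_1$ is monotone on $[kH-H/2,kH+H/2]$. Its speed is at least $\kappa\sigma$ on $[kH-H/3,kH+H/3]$. Every interval of length at most $H/6$ lies in one of the latter intervals or in its shift by $H/2$. Hence
$$\max_{j=1,2}|y_j(t)-y_j(t')|\ge\kappa\sigma|t-t'|\qquad\text{if }|t-t'|\le H/6.\tag{21}$$

Moreover, one of $[t-H/2,t]$ and $[t,t+H/2]$ lies in an interval of monotonicity of $y_1$. On a part of it of length at least $H/3$, the speed is at least $\kappa\sigma$. Since $|y_1(t\pm H/2)|=|y_2(t)|$,
$$|y_1(t)|+|y_2(t)|\ge\kappa\sigma H/3=\kappa\varepsilon/24.\tag{22}$$

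*Step 3: The separating groups.* We use a snowflake curve in the manner of Assouad [18]. The use of such curves to build functions by extension goes back to Whitney [19]. Choose $N$ with $2^N\le\eta^{-2}<2^{N+1}$ and define
$$Z_j(\ell)=\sum_{0\le k\le N,\ k\equiv j\ (\mathrm{mod}\ 6)}2^{k/2}e^{\mathrm i\ell/2^k},\qquad j=1,\dots,6.$$
Then $|Z_j|\le8/(7\eta)$ and $|Z_j'|\le8/7$.

Suppose $1\le|\ell-\ell'|\le\eta^{-2}$, and choose $k\le N$ with $2^k\le|\ell-\ell'|<2^{k+1}$. Between $\ell$ and $\ell'$, the term with index $k$ changes by at least $2\sin(\frac12)\,2^{k/2}$. Each term with index $k\pm6n$ changes by at most $2\cdot8^{-n}2^{k/2}$. These other changes total at most $\frac47\,2^{k/2}$. Since $2\sin\frac12-\frac47>\frac13$, the real or imaginary part of some $Z_j$ changes by at least $\frac16\sqrt{|\ell-\ell'|}$.

Let $c_1=\kappa/60$, and let $\hat y_3,\dots,\hat y_{14}$ be the real and imaginary parts of the six functions $c_1\eta Z_j(48\sigma t/\eta)$. They satisfy $|\hat y_j|<1/50$ and $|\dot{\hat y}_j|<\kappa\sigma$. For $j=3,\dots,14$, take a solution of
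$$\dot y_j=V(y_j,\zeta_j),\qquad \zeta_j=\frac{24}{c_1}(\hat y_j-y_j),\qquad y_j(0)=\hat y_j(0).$$
While $|\zeta_j|\le\eta$, we have $|y_j-\hat y_j|\le c_1\eta/24$, and so $|y_j|<\frac14$. At $\zeta_j=\pm\eta$, the derivative $\dot\zeta_j$ has the opposite sign. The solution therefore exists for all $t\ge0$, with $|\zeta_j|\le\eta$ and $|\dot\zeta_j|\le C\sigma$.

If $H/6\le|t-t'|\le T$, then $D:=48\sigma|t-t'|/\eta$ lies in $[1,\eta^{-2}]$. Some $j\in\{3,\dots,14\}$ thus satisfies
$$|y_j(t)-y_j(t')|\ge c_1\eta\Big(\frac{\sqrt D}6-\frac1{12}\Big)\ge c\sqrt{\eta\sigma|t-t'|}.\tag{23}$$

*Step 4: The payoffs.* Keep the root at $(1,0)$. The entries of $x(t)$ are then $(\frac12\pm y_j)/14$ for $j\le14$, and zero otherwise.

For $j\le14$, give group $j$ the payoffs $\zeta_j\,(\frac12-y_j,\,-\frac12-y_j)$. Their difference is $\zeta_j$, and the group's average payoff is zero.

For $j=1,2$, give group $14+j$ the payoffs
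$$\Big(\frac{y_j}2-\frac{|y_j|}4,\ -\frac{y_j}2-\frac{|y_j|}4\Big).$$
Their difference is $y_j$, so Step 1 supplies a response with $|y_{14+j}|\le\frac18$. This group's average payoff is $y_{14+j}y_j-|y_j|/4\le0$, while its best payoff is $|y_j|/4$.

The root is therefore best responding, and all groups satisfy (8) under this payoff signal $p(t)$. By (22),
$$G(t)\ge\frac{|y_1|+|y_2|}8\ge\frac{\kappa\varepsilon}{192}.$$

*Step 5: The potential.* For $t,t'\in[0,T]$, let $\tau=|t-t'|$ and $\omega=\min\{\sigma\tau,\sqrt{\eta\sigma\tau}\}$. By (21) and (23),
$$\|x(t)-x(t')\|_1\ge c\,\omega.$$
In particular, the curve is injective. On its image we may define $F_0(x(t))=p(t)$ and $f_0(x(t))=\int_0^tp^T\dot x$.

The payoffs of groups $1,\dots,14$ are bounded by $\eta$ and are $C\sigma$-Lipschitz in time. Between $t$ and $t'$, they vary by at most $C\min\{\sigma\tau,\eta\}\le C\omega$. The remaining payoffs are Lipschitz functions of $y_1,y_2$, and hence of $x$. This verifies the first condition of Lemma 4.

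Only the entries of $x$ belonging to groups $1,\dots,14$ move, and $\|\dot x\|_1\le2\sigma$. The remainder in the second condition is therefore
$$\Big|\int_t^{t'}\big(p(t'')-p(t)\big)^T\dot x(t'')\,dt''\Big|\le C\sigma\tau\min\{\sigma\tau,\eta\}=C\omega^2.$$
Lemma 4 gives a potential game $F=\nabla f$ with $\beta\le C$ and $F(x(t))=p(t)$. Since $\|p(0)\|_\infty\le1$, we also have $R\le1+2\beta$. The constructed trajectory is a solution in this game. ∎

For fixed EDMs in $\mathcal H$, let $\mathcal T(\varepsilon)$ be the supremum of all $T$ such that $G\ge\varepsilon$ on $[0,T]$ along some solution of some potential game with $R,\beta\le C_0$.

**Corollary 1** (Exact exponents). *As $\varepsilon\to0$, the following hold.*

*(a) If all groups use Smith, or all use BNN, then $\mathcal T(\varepsilon)=\Theta(\varepsilon^{-4})$. If all use damped best response with $\gamma>0$, then $\mathcal T(\varepsilon)=\Theta(\varepsilon^{-(1+\gamma)^2/\gamma})$.*

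*(b) For any EDMs allowed in Theorem 4, there is no $\theta<4$ with $\mathcal T(\varepsilon)=O(\varepsilon^{-\theta})$.*

*Proof.* (a) For $\phi(\zeta)=\zeta^\gamma$, we have $\eta\phi(\eta)=\varepsilon^{(1+\gamma)^2/\gamma}$. Theorem 4 gives the lower bounds, with $\gamma=1$ for Smith and BNN. Theorem 1 and Example 1 give the matching upper bounds.

(b) Suppose the bound holds for some $\theta\in(0,4)$. By Theorem 4, there is $c>0$ with $\eta\phi(\eta)\ge c\,\varepsilon^\theta$ for all small $\varepsilon$. Define $\varepsilon_0=\frac12$ and $\phi(\varepsilon_{n+1})=\varepsilon_n\phi(\varepsilon_n)$. Then $\phi(\varepsilon_n)\to0$, so $\varepsilon_n\downarrow0$. For large $n$,
$$\phi(\varepsilon_{n+2})=\varepsilon_{n+1}\phi(\varepsilon_{n+1})\ge c\,\varepsilon_n^\theta.$$
Put $Y_n=-\log\phi(\varepsilon_n)$, so that $Y_{n+1}-Y_n=-\log\varepsilon_n\to\infty$. Fix $\theta'\in(\theta,4)$. For large $n$, we have $Y_n>0$ and
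$$Y_{n+2}\le\theta'(Y_{n+1}-Y_n).$$
The ratios $X_n=Y_{n+1}/Y_n>1$ then satisfy $X_{n+1}\le\theta'(1-1/X_n)\le(\theta'/4)X_n$. This forces $X_n\to0$, a contradiction. ∎

The last recurrence is the classical one behind the constant $4$ in online bidding [20]. The exponent $(1+\gamma)^2/\gamma$ is smallest at $\gamma=1$. It diverges as the rule approaches undamped best response, in agreement with Proposition 1.

## V. Applications to Scenarios with Constraints

In the navigation problem of [1, Section V], travelers choose among three channels. Each channel distributes its users over three routes within a compact convex set. These sets are designed so that $\mathcal K$ equals a prescribed capacity region $\mathcal D$. The route payoffs are the gradient of
$$f(x)=-x_1-x_2-\tfrac12(x_1+x_3)^2-\tfrac12(x_2+x_3)^2,$$
which is concave, with $R=\beta=2$.

The channels in [1] use undamped best response. Theorem 2 confirms the convergence asserted there when the travelers use Smith, BNN, or best response. In the last case it also gives $f^*-f(x(t))=O(1/t)$, even if some channels initially have no users.

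If the potential is not known to be concave, Proposition 1 shows that undamped channels offer no general guarantee. A local modification restores one: each channel multiplies its velocity by its own gap, which is (4) with $\gamma=1$. It needs no information about its number of users, and $x(t)\in\mathcal D$ still holds at all times. With Smith or BNN travelers, Theorem 1 then gives the $O(\varepsilon^{-4})$ bound in every Lipschitz potential game. Theorem 3 gives convergence to $NE_{\mathcal D}(F)$ under every CCW PDM in the sense of Definition 5.

## VI. Conclusions

We analyzed hierarchical population games through the ability of every proxy, including those without clients, to track the payoff. For responsive and calm rules, this gave convergence to the Nash set in potential games and under CCW payoff dynamics with bounded state. In Lipschitz potential games, the worst-case time for Smith and BNN is $\Theta(\varepsilon^{-4})$, and no shared proxy rule with a speed profile has a smaller exponent. We have not determined whether the dependence on $L$ in (15) or the rates in (16) are optimal.
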